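\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{question}{Question}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Crit}{\mathit{Crit}}
\newcommand{\Col}{\mathit{Col}}
\newcommand{\Choice}{\mathit{Choice}}
\newcommand{\Succ}{\mathit{Succ}}
\newcommand{\miss}{\mathit{miss}}
\newcommand{\stp}{\mathit{stop}}
\newcommand{\Ex}{\mathbb{E}}

\title{Imbalanced conjunctions are weak without decomposability: monotone lower bounds at constant width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conjunction gate in a circuit over $n$ variables is $\alpha$-imbalanced if one of its two inputs depends on at most $n^{\alpha}$ variables. Razgon proved that Decision \textsc{dnnf}s built from such gates do not have \textsc{fpt} size on \textsc{cnf}s of bounded treewidth, and asked about general \textsc{dnnf}s. Both models are read-once.

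We show that, for monotone circuits, the lower bound survives the removal of every restriction on reading. For a sufficiently large constant $k$, consider the $n$-variable monotone function that decides a constraint satisfaction problem with domain size $2^k$ on a complete binary tree. It has a monotone \textsc{dnnf} of linear size. We prove that, for large $n$, every monotone circuit for it with $\alpha$-imbalanced conjunctions, decomposable or not, has size $n^{\Omega((1-\alpha)k)}$. If balanced conjunctions are allowed up to Strahler rank $r$, the optimal size is $n^{\Theta((1-\alpha)k/r)}$, up to a factor $2^{O(k)}n$. A negative answer to Razgon's question is a corollary.

The difficulty is that the domain stays fixed while the tree grows, whereas the standard lifting method for monotone circuits needs a growing domain. We overcome it by a product theorem for a game version of monotone non-deterministic branching programs: when two hard instances are stacked, with decoy copies added, their lower bounds multiply up to a polylogarithmic loss.
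\end{abstract}

\noindent{\bf Keywords:} monotone circuits, branching programs, lower bounds, fixed-parameter tractability.

\section{Introduction}
\subsection{Statement of the result and motivation}
Dynamic programming on a tree decomposition joins the tables of two large subtrees. In a circuit, such a join is a conjunction both of whose inputs depend on many variables. Joins are used to compile \textsc{cnf}s of bounded primal treewidth into Decomposable Negation Normal Forms (\textsc{dnnf}s) of \textsc{fpt} size \cite{Darwiche}. (A \textsc{dnnf} is an $\{\wedge,\vee\}$-circuit over literals in which the two inputs of a conjunction never share a variable.)

Razgon \cite{Razgon25}, building on \cite{LLY}, measured the value of joins by forbidding them. For $0<\alpha<1$, call a conjunction \emph{$\alpha$-imbalanced} if one of its inputs depends on at most $n^\alpha$ of the $n$ variables. Theorem 1 of \cite{Razgon25} gives \textsc{cnf}s of treewidth $k$ whose Decision \textsc{dnnf}s with such conjunctions have size $n^{\Omega((1-\alpha)\sqrt k)}$. Question 1 of that paper asks whether general \textsc{dnnf}s with such conjunctions achieve \textsc{fpt} size.

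A lower bound for \textsc{dnnf}s leaves out the most natural substitute for joins, which is recomputation. A circuit could sweep through the tree many times and check a different aspect of the separators in each sweep. We ask whether this helps. The question is only meaningful in the presence of hidden variables, because a \textsc{cnf} with short clauses is itself a chain of imbalanced conjunctions. We therefore turn to the problem that dynamic programming is designed to solve.

Let $T[H]$ be the complete binary tree of height $H\ge1$ and let $q=2^k$. Each internal node $v$ owns the variables $x_{v,a,a',a''}$ and each leaf $v$ owns the variables $x_{v,a}$, where $a,a',a''\in[q]$. A \emph{labelling} maps the nodes to $[q]$. It \emph{selects} one variable at each node, namely the one indexed by the labels of the node and of its children. The function $f_{H,k}$ is true if some labelling selects only true variables. Its number $n$ of variables satisfies
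\begin{equation}\label{eq:n}
2^{H+3k-1}\le n\le 2^{H+3k+1}.
\end{equation}
The usual dynamic program is a monotone \textsc{dnnf} of size $O(n)$ for $f_{H,k}$.

\begin{question}\label{q:main}
Does $f_{H,k}$ have monotone circuits of size $g(k)\cdot n^{O(1)}$, for some function $g$, whose conjunctions are $\alpha$-imbalanced but otherwise unrestricted?
\end{question}

We answer negatively, and also determine how much a limited use of joins helps. Fix a threshold $b\ge1$. The \emph{$b$-rank} of a gate is the following variant of the Strahler number. It is $0$ if at most $b$ variables occur below the gate. Otherwise, if the inputs have ranks $r_1\ge r_2$, it is $\max(r_1,1)$ for a disjunction and $\max(r_1,r_2+1)$ for a conjunction. The rank of a circuit is the rank of its output. Thus all conjunctions are $\alpha$-imbalanced exactly when the $n^\alpha$-rank is at most $1$.

\begin{theorem}\label{th:intro}
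There are constants $c>0$ and $k_0$ such that the following holds. Let $k\ge k_0$ and $r\ge1$ be integers, and let $b\ge1$ satisfy $n/b\ge2^{10k}$. Then the smallest size $s$ of a monotone circuit of $b$-rank at most $r$ computing $f_{H,k}$ satisfies
\[
\tfrac13\,(n/b)^{ck/r}\ \le\ s\ \le\ 2^{O(k)}\,n\,(n/b)^{k/r}.
\]
The upper bound is attained by a \textsc{dnnf}. In particular, for fixed $\alpha$ and $k\ge k_0$ and large $H$, monotone circuits for $f_{H,k}$ with $\alpha$-imbalanced conjunctions have size $n^{\Omega((1-\alpha)k)}$.
\end{theorem}

So, apart from the factor $2^{O(k)}n$, monotone recomputation gains at most a constant factor in the exponent, at every threshold and every rank covered by the theorem. The question of \cite{Razgon25} is a special case.

\begin{corollary}\label{cor:dnnf}
For each $k\ge k_0$ there is an infinite class of \textsc{cnf}s of primal treewidth at most $3k$ whose \textsc{dnnf}s with $\alpha$-imbalanced conjunctions have size $n^{\Omega((1-\alpha)k)}$, for each fixed $\alpha$ and large $n$.
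\end{corollary}

Let us compare Theorem \ref{th:intro} with earlier work. For fixed width, bounds of the form $n^{\Omega(k)}$ are known for read-once branching programs \cite{Razgon16} and for oblivious programs with bounded repetition \cite{Razgon17}. For monotone \emph{arithmetic} computation, Hrube\v{s} and Yehudayoff \cite{HY} separated branching programs from circuits using labellings of a binary tree, and the corresponding exponents are known for all pattern graphs \cite{KPR}. A monotone arithmetic circuit for a multilinear polynomial is, however, automatically decomposable.

Unrestricted monotone Boolean circuits are handled by lifting theorems \cite{GGKS,LMMPZ,dRV}. Their sharp form gives a bound of about $(q/(w\log n))^{w}$ for domain size $q$ and a width measure $w$ \cite{dRV,CRGS}. This says nothing when $q<\log n$, and the disperser property used in such proofs fails for small domains \cite{BK}. The monotone formula bound for tree patterns in \cite{KR} likewise fixes the tree and lets the domain grow. Question \ref{q:main} allows an arbitrary $g$, so it concerns a \emph{constant} domain and a growing tree. This regime is the contribution of the present paper.

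Our bound also holds for growing $k$. For $k=\lfloor H/10\rfloor$, the function $f_{H,k}$ is in monotone $\mathrm{SAC}^1$ (see \cite{GS92} for monotone classes), and Theorem \ref{th:main} below shows that its monotone non-deterministic branching programs have size $n^{\Omega(\log n)}$. This end of the range needs only an adaptation of the lifting method, which serves as our base case.

\subsection{Overview of our approach}
A circuit of small rank is easily turned into a non-deterministic branching program whose edges evaluate monotone functions of at most $b$ variables. We fool such a program with a random unsatisfiable instance, called a \emph{test}, in which many labellings violate just one constraint, located at a leaf. An edge inspects at most $b$ leaves, so it overlooks a violation anywhere else. We look for an accepting path that switches from one labelling to another and keeps the violation out of sight.

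When the height is proportional to $k$, the domain is large enough for the sunflower form of the lifting method \cite{GGKS,LMMPZ,dRV}. Together with a digit-counting argument in the spirit of \cite{HY}, it gives the bound $2^{\Omega(k^2)}$. For fixed $k$ this is only a constant, and our task is to raise it to a power proportional to $H/k$.

We do so by stacking instances. Below each leaf of an outer instance we attach several copies of an inner instance. The test makes one of these copies \emph{real}. The others are \emph{decoys}, in which every labelling is allowed. The program has to process the decoys too, since they are real in other tests. While it processes a decoy, the freedom in the decoy's labels makes many nodes reachable. Hence a sparse random set of nodes, the \emph{checkpoints}, can be visited often. (Random checkpoints are a familiar device in reachability algorithms \cite{UY}.) Between consecutive checkpoints the program is too small for the inner instance, so the violation can hide in almost any real copy. The checkpoints therefore form a much smaller program for the outer instance.

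The phrase `almost any real copy' is the delicate point. The program may correlate the copies, for example through checksums, and we need an exponentially small probability of exceptions. Lemma \ref{lem:engine} provides this. It applies the spread lemma to the random \emph{positions} of the real copies, so the domain size plays no role.

Between stacking steps we reduce the error. Alternating progress with amplification in this way recalls the monotone depth bound of \cite{GS95}, and the product theorem is analogous to composition theorems for formulas \cite{KRW,RMNPR}.

\subsection{Structure of the paper}
Section \ref{sec:prelim} contains the definitions and standard tools. Section \ref{sec:main} states four lemmas and derives the lower bound from them. Two of the lemmas are proved in Subsections \ref{sec:harness} and \ref{sec:base}. The other two, the product and amplification lemmas, are proved in Section \ref{sec:engine}. Section \ref{sec:conc} lists open questions. The appendix proves a variant of the spread lemma and the upper bound.

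\section{Preliminaries}\label{sec:prelim}
Logarithms are binary. Random choices from finite sets are uniform and independent unless stated otherwise.

\subsection{Circuits and networks}
A monotone circuit has variables and constants as inputs, and binary gates $\wedge$ and $\vee$, each of which has a path to the output. Its size is the number of gates, inputs included.

\begin{definition}
A \emph{$b$-network} is a directed acyclic graph (\textsc{dag}), possibly with parallel edges, with two distinct nodes designated as the source and the sink. Each edge is labelled by an arbitrary monotone function of at most $b$ variables. The network accepts an assignment if all labels on some source--sink path are true.
\end{definition}

Monotone non-deterministic branching programs are the case $b=1$.

\begin{lemma}\label{lem:network}
A monotone circuit of size $s$ and $b$-rank at most $r$ has an equivalent $b$-network with at most $(2s)^r$ edges.
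\end{lemma}

\begin{proof}
We use induction on the rank. For rank $0$ one edge suffices. For rank $r\ge1$, take a source and one node for each gate of rank $r$.

Let $u$ be a disjunction of rank $r$, with an input $u'$. If $u'$ has rank $r$, add an edge from $u'$ to $u$ labelled by $1$. Otherwise insert a copy of the network for $u'$ between the source and $u$.

Let $u$ be a conjunction of rank $r$, with inputs $u',u''$. At most one of them has rank $r$. If $u'$ does, insert a copy of the network for $u''$ between $u'$ and $u$. If neither does, insert the two networks in series between the source and $u$.

A gate of rank $r$ is then reachable along true edges exactly when it is true. Each gate contributes at most $2(2s)^{r-1}$ edges.
\end{proof}

\subsection{Cleaning and spread families}
\begin{lemma}\label{lem:clean}
Let $\Omega,E_1,\dots,E_m$ be events in a finite uniform probability space and let $\delta_1,\dots,\delta_m>0$. There is $\Omega'\subseteq\Omega$ with $\Pr[\Omega\setminus\Omega']\le\sum_i\delta_i$ such that each $\Omega'\cap E_i$ is empty or has probability at least $\delta_i$.
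\end{lemma}

\begin{proof}
While some $i$ violates the condition, delete $E_i$ from the current set. Each $i$ is used at most once and costs less than $\delta_i$.
\end{proof}

For a finite family $\cF$ of finite sets, let $\cF_T=\{F\setminus T: T\subseteq F\in\cF\}$. A non-empty family is \emph{$\kappa$-spread} if $|\cF_T|\le\kappa^{-|T|}|\cF|$ for all $T$. A subfamily that contains at least a $1/M$ fraction of a $\kappa$-spread family is $(\kappa/M)$-spread.

A \emph{$\kappa$-core} of a non-empty family $\cF$ is an inclusion-maximal set $T$ with $|\cF_T|\ge\kappa^{-|T|}|\cF|$. A core exists because $T=\emptyset$ satisfies this inequality. By maximality, $\cF_T$ is $\kappa$-spread.

We use the following form of the spread lemma \cite{ALWZ,FKNP}. It is derived from the published form in Appendix \ref{app:spread}.

\begin{lemma}\label{lem:spread}
There is a constant $c_0$ with the following property. Let a ground set be partitioned into groups. Let $\cF$ be a $\kappa$-spread family whose members have size at most $\ell$, where $\ell\ge2$, and meet each group at most once. Let $W$ be a random set that takes at most one element from each group, independently over the groups, and contains each element with probability $p$. If $\theta$ is a positive integer with $p\kappa\ge c_0\theta\log\ell$, then $W$ contains a member of $\cF$ with probability at least $1-2^{-\theta}$.
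\end{lemma}

\subsection{Arenas and programs}
The induction takes place in an abstract game.

\begin{definition}
An \emph{arena} of height $H$ consists of:
\begin{enumerate}
\item non-empty finite sets $\Sigma$ of \emph{solutions} and $Y$ of \emph{tests};
\item a \emph{planted} solution $\sigma^y$ for each $y\in Y$, such that $\sigma^y$ is uniform in $\Sigma$ when $y$ is uniform in $Y$;
\item a set $\Crit_v(y)\subseteq\Sigma$ for each $y\in Y$ and each leaf $v$ of $T[H]$.
\end{enumerate}
\end{definition}

Intuitively, $\Crit_v(y)$ consists of solutions whose only violation under $y$ is at $v$. The planted solution is used when the violation lies outside the arena.

\begin{definition}
A \emph{$b$-program} $P$ on an arena is a \textsc{dag}, possibly with parallel edges, with two distinct nodes designated as the source and the sink. Each edge $e$ has a set $X_e\subseteq\Sigma$ and, for each $\sigma\in X_e$, a set $\Phi_e(\sigma)$ of at most $b$ leaves.

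A solution $\sigma$ is \emph{covered} if $\sigma\in X_e$ for all edges $e$ of some source--sink path. An edge $e$ is \emph{open} for $y$ if there are a leaf $v$ and $\sigma\in X_e\cap\Crit_v(y)$ with $v\notin\Phi_e(\sigma)$. A test is \emph{stopped} if no source--sink path consists of edges open for it.

Let $\miss(P)$ be the fraction of solutions that are not covered, and let $\stp(P)$ be the fraction of tests that are stopped. For $C\ge1$, the arena is \emph{$(S,b,C,\varepsilon)$-hard} if every $b$-program $P$ with at most $S$ nodes satisfies
\[
\stp(P)\le C\cdot\miss(P)+\varepsilon.
\]
\end{definition}

Hardness is preserved when $S$ or $b$ decreases and when $C$ or $\varepsilon$ increases. We build arenas by three constructions. The first depends on an integer $d$, which stays fixed throughout.

\paragraph{The colour arena $\Col(h)$.}
It has height $h\ge1$. Let $V$ be the set of non-root nodes of $T[h]$. A solution is a vector $\sigma=(a_u,\beta_u)_{u\in V}$ over $[d]\times\{0,1\}$. A \emph{colouring} is a map $\chi:V\times[d]\to\{0,1\}$. It gives $\sigma$ the colour vector $\chi(\sigma)=(\beta_u\oplus\chi(u,a_u))_{u\in V}$.

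A test is a colouring $\chi$ together with a vector $(a_u)_{u\in V}$ over $[d]$. Its planted solution is $(a_u,\chi(u,a_u))_{u\in V}$, which has colour vector zero. Let $z_v\in\{0,1\}^V$ be the indicator of the path from the root to the leaf $v$. We set $\Crit_v(y)=\{\sigma:\chi(\sigma)=z_v\}$.

\paragraph{The choice arena $\Choice(m)$.}
Here $m\ge2$ is a power of two and the height is $\log m$. Both $\Sigma$ and $Y$ are the set of leaves, $\sigma^y=y$, and $\Crit_v(y)=\{v\}$.

\paragraph{The product $\cA\circ_L\cB$.}
Let $L\ge2$ be a power of two. Identify each leaf $\ell$ of $\cA$ with the root of a \emph{connecting tree}, a complete binary tree with $L^4$ leaves. These leaves are the \emph{slots} in \emph{row} $\ell$. Identify each slot with the root of a copy of the tree of $\cB$. The resulting height is the sum of the two heights plus $4\log L$. Let $I$ be the set of slots. A leaf of the product is a pair $(i,v)$, where $i\in I$ and $v$ is a leaf of $\cB$.

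A solution is $\sigma=(\omega,(\sigma_i)_{i\in I})$, where $\omega$ is a solution of $\cA$ and the $\sigma_i$ are solutions of $\cB$. A test is $y=(y_0,R,(y_i)_{i\in I})$, where $y_0$ is a test of $\cA$, the $y_i$ are tests of $\cB$, and the set $R\subseteq I$ of \emph{real} slots has one slot in each row. The planted solution is taken componentwise. For a slot $i$ in row $\ell$, we put $\sigma\in\Crit_{(i,v)}(y)$ if
\[
i\in R,\quad \omega\in\Crit_\ell(y_0),\quad \sigma_i\in\Crit_v(y_i),\quad
\sigma_j=\sigma^{y_j}\text{ for all }j\in R\setminus\{i\}.
\]
Nothing is required at the slots outside $R$. These are the decoys.

An arena is \emph{standard} if it is built from colour and choice arenas by products.

\section{An XP lower bound for monotone networks at constant width}\label{sec:main}
\begin{theorem}\label{th:main}
There are constants $c>0$ and $k_0$ such that, if $k\ge k_0$, $b\ge1$ and $n/b\ge2^{10k}$, then every $b$-network computing $f_{H,k}$ has at least $(n/b)^{ck}$ nodes.
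\end{theorem}

By Lemma \ref{lem:network}, a circuit of size $s$ and rank at most $r\ge1$ gives a network with at most $(2s)^r+1\le(3s)^r$ nodes. So Theorem \ref{th:main} implies the lower bound of Theorem \ref{th:intro}. The upper bound is proved in Appendix \ref{app:upper}.

The first lemma connects arenas with networks. Its point is that the number of labels does not depend on how many products are taken.

\begin{lemma}\label{lem:harness}
Let $2d+1\le2^k$. Suppose that a standard arena of height at most $H$ is $(S,b,C,\varepsilon)$-hard with $\varepsilon<1$. Then every $b$-network computing $f_{H,k}$ has more than $S$ nodes.
\end{lemma}

The second lemma starts the induction.

\begin{lemma}\label{lem:base}
\begin{enumerate}
\item For all $d$, $h$ and $b$, the arena $\Col(h)$ is $(2,b,1,b2^{-h})$-hard.
\item If $h$ is a sufficiently large power of two and $d=2^{3h}$, then $\Col(h)$ is $(2^{h^2/64},2^{h/2},2,2^{-3h})$-hard.
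\end{enumerate}
\end{lemma}

In the next two lemmas, and throughout Section \ref{sec:engine}, $L$ is a power of two that exceeds a sufficiently large absolute constant.

\begin{lemma}[Product]\label{lem:product}
Let $\cA$ have height $H_A$ and be $(S_A,b_A,C_A,\varepsilon_A)$-hard. Let $\cB$ be $(S_B,b,C_B,\varepsilon_B)$-hard. Assume that $S_A\ge4$ and $S_B\ge2$ are integers and that
\[
\max(S_AS_B,\,2^{H_A},\,C_A)\le2^L,\qquad b_A\ge C_BL^3,\qquad \varepsilon_B\le2^{-H_A}L^{-4}.
\]
Then $\cA\circ_L\cB$ is $(S_AS_B/L^2,\ b,\ C_A,\ \varepsilon_A+2^{-L})$-hard.
\end{lemma}

\begin{lemma}[Amplification]\label{lem:amplify}
Let $\cB$ be $(S,b,C,L^{-5})$-hard, where $C$ is a power of two and $CL^3\le2^L$. Then $\Choice(CL^3)\circ_L\cB$ is $(S,b,CL^3,2^{-L})$-hard.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $h$ be the largest power of two with $3h+2\le k$, and let $d=2^{3h}$. Then $2d+1\le2^k$. We choose $k_0$ so large that $h\ge k/7$ and that the estimates below hold for all $j\ge0$. Put
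\[
N_j=2^jh,\quad L_j=N_j^2,\quad \lambda_j=\log L_j,\quad C_j=L_j^{3j+3},\quad b_j=C_jL_j^3 .
\]
Define $S_0=2^{h^2/64}$ and $H_0=h$, and
\[
S_{j+1}=S_j^2/L_j^4,\qquad H_{j+1}=2H_j+\log b_{j+1}+\log C_j+27\lambda_j .
\]
At step $j$, both $\log S_j$ and $H_j$ double, up to an additive term $O((j+1)(j+\log h))$. After division by $2^{j+1}$, these terms have sum $O(\log h)$. Hence
\begin{equation}\label{eq:growth}
hN_j/128\le\log S_j\le hN_j/64,\qquad H_j\le2N_j .
\end{equation}
Also $b_j\le2^{L_j}$, because $\log b_j=(3j+6)\lambda_j$.

We construct standard arenas $\cA_j$ of height $H_j$ that are $(S_j,b_j,C_j,2^{-3N_j})$-hard. Since $b_0=h^{12}\le2^{h/2}$, Lemma \ref{lem:base} lets us take $\cA_0=\Col(h)$.

Suppose that $\cA_j$ is given. Write $L=L_j$, $\lambda=\lambda_j$ and $\eta=2^{1-3N_j}$. By \eqref{eq:growth}, we have $\max(S_j^2,2^{H_j},C_j)\le2^L$ and $\eta\le2^{-H_j}L^{-4}$. Moreover, $2^{-3N_j}+2^{-L}\le\eta\le L^{-5}$. So Lemma \ref{lem:product} gives the following rule.
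\begin{quote}
$(\ast)$ If $\cB$ is $(S,b',C_j,\eta)$-hard for an integer $S$ with $2\le S\le S_j$, then $\cA_j\circ_L\cB$ is $(S_jS/L^2,b',C_j,\eta)$-hard.
\end{quote}

Let $b'$ be any power of two. By Lemma \ref{lem:base}, $\Col(\log b'+5\lambda)$ is $(2,b',1,L^{-5})$-hard. Lemma \ref{lem:amplify} turns it into a $(2,b',L^3,2^{-L})$-hard arena of height $\log b'+12\lambda$. Applying $(\ast)$, we obtain a standard arena $\cB_j(b')$ such that
\begin{equation}\label{eq:Bj}
\cB_j(b')\text{ is }(2S_j/L^2,b',C_j,\eta)\text{-hard and has height }H_j+\log b'+16\lambda .
\end{equation}
Apply $(\ast)$ once more, to $\cB_j(b_{j+1})$. The result is $(S_{j+1},b_{j+1},C_j,\eta)$-hard and has height $2H_j+\log b_{j+1}+20\lambda$. Finally apply Lemma \ref{lem:amplify}, which adds $\log C_j+7\lambda$ to the height. Since $C_jL^3\le C_{j+1}$ and $2^{-L}\le2^{-3N_{j+1}}$, this gives $\cA_{j+1}$. The construction is complete, and \eqref{eq:Bj} holds for every $j$.

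Now let $b'$ be the least power of two with $b'\ge b$, and let $D=H-\log b'$. By \eqref{eq:n} and the assumption on $n/b$,
\[
D\ge\log(n/b)-3k-2\ge\tfrac12\log(n/b)\ge3h .
\]
Take the largest $j$ with $3N_j\le D$, so that $N_j\ge D/6$. By \eqref{eq:growth} and \eqref{eq:Bj}, the height of $\cB_j(b')$ is at most $3N_j+\log b'\le H$. Lemma \ref{lem:harness} shows that the number of nodes of a $b$-network for $f_{H,k}$ exceeds
\[
2S_j/L_j^2\ \ge\ 2^{hN_j/256}\ \ge\ 2^{hD/1536}\ \ge\ (n/b)^{k/21504}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dnnf}]
Encode the label of each node by $k$ new variables. For each variable $x$ of $f_{H,k}$, write one clause saying that $x$ is true if the encoded labelling selects it. The resulting \textsc{cnf} $\psi$ has at most $2n$ variables. Its primal treewidth is at most $3k$: use bags that hold the label variables of a node and of its children, together with one variable owned by that node.

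In a \textsc{dnnf} for $\psi$, replace all negative literals and all label variables by $1$. We claim that the resulting monotone circuit computes $f_{H,k}$. It accepts every assignment that satisfies $f_{H,k}$, since such an assignment extends to a model of $\psi$.

Conversely, suppose that it accepts ${\bf x}$. Starting at the output, follow both inputs of each conjunction and one true input of each disjunction. By decomposability, the original literals that we reach are consistent. Set the variables reached positively to $1$ and all others to $0$. This is a model of $\psi$ whose restriction ${\bf x}'$ to the variables of $f_{H,k}$ satisfies ${\bf x}'\le{\bf x}$. Hence $f_{H,k}({\bf x})\ge f_{H,k}({\bf x}')=1$.

If the \textsc{dnnf} has $\alpha$-imbalanced conjunctions, the new circuit has $(2n)^\alpha$-rank at most $1$. Theorem \ref{th:intro} applies.
\end{proof}

\subsection{Proof of Lemma \ref{lem:harness}}\label{sec:harness}
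We may assume that the arena has height exactly $H$. Indeed, for $H'<H$, set all variables at depths greater than $H'$ to $1$, and replace each $x_{v,a,a',a''}$ at depth $H'$ by $x_{v,a}$. This turns a $b$-network for $f_{H,k}$ into a $b$-network for $f_{H',k}$ with the same nodes.

Regard $Q=[d]\times\{0,1\}$, together with one more label $\bot$, as a subset of $[2^k]$. For every standard arena we define two kinds of objects. A solution $\sigma$ and a label $a\in Q\cup\{\bot\}$ determine a labelling with root label $a$. A test $y$ and a set $D\subseteq Q$ determine sets $D_u\subseteq Q$ for all nodes $u$, with $D$ at the root. Call $u$ \emph{bad} if its label belongs to $D_u$. We maintain two properties.
\begin{itemize}
\item[(R1)] If $\sigma=\sigma^y$ and $a\notin D$, then no node is bad.
\item[(R2)] If $\sigma\in\Crit_v(y)$ and $a\in D$, then the bad nodes are exactly those on the path from the root to $v$.
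\end{itemize}

In a colour arena, a non-root node $u$ gets the label $(a_u,\beta_u)$ and the set $D_u=\{(a',\beta):\beta\ne\chi(u,a')\}$. In a choice arena, the nodes on the path to the leaf $\sigma$ get the label $a$, the other nodes get $\bot$, and every $D_u$ equals $D$. Both properties are immediate in these two cases.

In a product, treat the top tree according to $(\omega,a)$ and $(y_0,D)$. Copy the label of each of its leaves $\ell$ to the whole connecting tree below $\ell$. Label the tree at each slot $i$ of this row according to $\sigma_i$ and this root label. Give the set $D_\ell$ to the nodes on the path from $\ell$ to its real slot $i$, and define the sets in the tree at $i$ according to $(y_i,D_\ell)$. All other nodes get the empty set.

If $\ell$ is not bad and its real slot carries the planted solution, then no node below $\ell$ is bad. If $\ell$ is bad and its real slot $i$ carries a member of $\Crit_v(y_i)$, then the bad nodes below $\ell$ form the path to $(i,v)$. This proves (R1) and (R2) for the product.

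Fix $a_0\in Q$, and use $a=a_0$ and $D=\{a_0\}$ for the whole arena. Let ${\bf x}^\sigma$ make true exactly the variables selected by the labelling of $\sigma$. Then $f_{H,k}({\bf x}^\sigma)=1$. Let ${\bf x}^y$ make false exactly the following variables:
\begin{itemize}
\item the variables of the root whose root label differs from $a_0$;
\item the variables $x_{u,a,a',a''}$ with $a\in D_u$, $a'\notin D_{u'}$ and $a''\notin D_{u''}$, where $u',u''$ are the children of $u$;
\item the leaf variables $x_{u,a}$ with $a\in D_u$.
\end{itemize}
A labelling that selects only true variables of ${\bf x}^y$ would have a bad root, a bad child under every bad internal node, and no bad leaf. So $f_{H,k}({\bf x}^y)=0$. By (R2), if $\sigma\in\Crit_v(y)$, then the only variable that is true in ${\bf x}^\sigma$ and false in ${\bf x}^y$ is owned by $v$.

Take a $b$-network for $f_{H,k}$ with edge labels $g_e$. Put $X_e=\{\sigma:g_e({\bf x}^\sigma)=1\}$, and let $\Phi_e(\sigma)$ be the set of leaves that own a variable of $g_e$. This $b$-program covers every solution. If $e$ is open for $y$, then $g_e({\bf x}^y)=1$ by monotonicity. The network rejects every ${\bf x}^y$, so every test is stopped. Thus $\miss=0$ and $\stp=1>\varepsilon$, and the network has more than $S$ nodes. \qed

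\subsection{Proof of Lemma \ref{lem:base}}\label{sec:base}
For the first statement, consider a program with two nodes. For each covered $\sigma$, fix a source--sink edge $e(\sigma)$ with $\sigma\in X_{e(\sigma)}$. Choose a test $y$, a leaf $v$, and then $\sigma\in\Crit_v(y)$ at random. The solution $\sigma$ is uniform and independent of $v$. If $y$ is stopped, then either $\sigma$ is not covered or $v\in\Phi_{e(\sigma)}(\sigma)$. The statement follows.

For the second statement, let $P$ be a $2^{h/2}$-program with at most $2^{h^2/64}$ nodes and $\stp(P)>2^{-3h}$. It suffices to show that $\miss(P)\ge1/2$. Openness depends only on the colouring of a test, so we work with colourings. Put $w=h/32$ and $\gamma=2^{-h^2}$. We view solutions and their restrictions as sets of triples $(u,a,\beta)$.

\begin{claim}\label{clm:hit}
Let $J\subseteq V$ and $z\in\{0,1\}^V$. Let $\cF$ be a $2^h$-spread family of restrictions of solutions to $V\setminus J$. With probability at least $1-\gamma/2$, a random colouring gives some member of $\cF$ the colours prescribed by $z$.
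\end{claim}

\begin{proof}
Group the triples by $(u,a)$. The triples with $\beta\oplus\chi(u,a)=z_u$ form a random set as in Lemma \ref{lem:spread}, with $p=1/2$. Apply that lemma with $\ell=2^{h+1}$ and $\theta=h^2+1$.
\end{proof}

For a node $s$ of $P$, let $Y_s$ be the set of colourings for which no open path leads from the source to $s$. A \emph{pattern} is an event that fixes at most $w$ values of the colouring. There are at most $(2|V|d+1)^w\le2^{5hw}$ patterns.

Apply Lemma \ref{lem:clean} to the set of stopped colourings, with threshold $\gamma$ for each intersection of a set $Y_s$ with a pattern. The loss is at most $2^{h^2/64+5hw}\gamma<2^{-3h}$, so the remaining set $Y'$ is non-empty. Taking the sink and the empty pattern shows that $\Pr[Y']\ge\gamma$. Define
\[
A_s(\sigma)=\{v:\ \chi(\sigma)=z_v\text{ for some }\chi\in Y'\cap Y_s\}.
\]
This set is empty at the source. For an edge $e$ from $s$ to $t$ and $\sigma\in X_e$, we have
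\begin{equation}\label{eq:step}
A_t(\sigma)\subseteq A_s(\sigma)\cup\Phi_e(\sigma).
\end{equation}
Indeed, if $\chi$ witnesses $v\in A_t(\sigma)$ and $v\notin\Phi_e(\sigma)$, then $e$ is open for $\chi$, and so $\chi\in Y_s$.

\begin{claim}\label{clm:sink}
For at least three quarters of the solutions $\sigma$, $|A_{sink}(\sigma)|\ge2^{h-1}$.
\end{claim}

\begin{proof}
Fix a leaf $v$. If more than $1/8$ of the solutions had $v\notin A_{sink}(\sigma)$, they would form a $(d/4)$-spread family. By Claim \ref{clm:hit} and $\Pr[Y']\ge\gamma$, some $\chi\in Y'$ would give one of them the colour vector $z_v$, a contradiction. Now apply Markov's inequality to the number of leaves outside $A_{sink}(\sigma)$.
\end{proof}

Call a set $A$ of leaves \emph{simple} if there is $J\subseteq V$ with $|J|\le w$ such that membership of $v$ in $A$ depends only on the restriction of $z_v$ to $J$.

\begin{claim}\label{clm:simple}
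For each node $s$, the fraction of $\sigma$ for which $A_s(\sigma)$ is not simple is at most $2^{-hw}$.
\end{claim}

\begin{proof}
Suppose that the family $\cF$ of these solutions is larger. Let $T$ be a $2^{2h}$-core of $\cF$, and let $J$ be the set of nodes that occur in $T$. A $(2d)^{-|T|}$ fraction of all solutions contain $T$. Hence $(2d/2^{2h})^{|T|}<2^{hw}$, which gives $|J|=|T|<w$.

For each $\sigma\in\cF$ containing $T$, there are thus leaves $v\in A_s(\sigma)$ and $v'\notin A_s(\sigma)$ such that $z_v$ and $z_{v'}$ agree on $J$. Choose such a pair for each $\sigma$. Fix the most frequent $v'$, and let $\cF'$ consist of the solutions for which it was chosen. There are $2^h$ leaves, so $\cF'_T$ is $2^h$-spread.

Consider the pattern that gives $T$ the colours prescribed by $z_{v'}$. It meets $Y'\cap Y_s$: take any $\sigma\in\cF'$ and a colouring that witnesses its leaf $v$. By cleaning, the intersection has probability at least $\gamma$. By Claim \ref{clm:hit}, it contains a colouring that gives some $\sigma'\in\cF'$ the colours of $z_{v'}$ outside $J$ as well. Then $v'\in A_s(\sigma')$, a contradiction.
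\end{proof}

Simple sets have few possible sizes. Let $J$ witness that $A$ is simple, and cut the edges joining the nodes of $J$ to their parents. The indicator of $A$ extends to a $0/1$ function on all nodes that is constant on each component. It is therefore a constant plus a combination, with coefficients in $\{-1,0,1\}$, of the indicators of the subtrees rooted in $J$. So $|A|$ is a sum of at most $w+1$ numbers $\pm2^j$ with $0\le j\le h$. The number of such sums is at most
\[
\binom{2h+w+3}{w+1}\le(65e)^{w+1}\le2^{h/4+8}.
\]

By Claims \ref{clm:sink} and \ref{clm:simple}, at least half of the solutions $\sigma$ have $|A_{sink}(\sigma)|\ge2^{h-1}$ and all sets $A_s(\sigma)$ simple. Suppose that such a solution is covered. Along a covering path, $|A_s(\sigma)|$ starts at $0$ and, by \eqref{eq:step}, grows by at most $2^{h/2}$ at each step. It therefore takes at least $2^{h/2-1}>2^{h/4+8}$ values, which is impossible. Hence $\miss(P)\ge1/2$. \qed

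\section{Proofs of Lemmas \ref{lem:product} and \ref{lem:amplify}}\label{sec:engine}
Both lemmas follow from one statement about random real slots, which we prove first.

\subsection{Few real slots fail}
Let $\cB$ be an arena with solutions $\Sigma$ and tests $Y$. Let $I$ be a set of slots arranged in $m\le2^L$ rows of $L^4$ slots each. A \emph{fragment} is a partial map from $I$ to $\Sigma$. Given $X\subseteq\Sigma^I$, a fragment is \emph{viable} if it extends to a member of $X$.

Put $\delta=2^{-11L^2}$. We call $X$ \emph{tidy} if, for every viable fragment defined on at most $5L$ slots, at least a $\delta$ fraction of its total extensions belong to $X$. There are at most $(|I|+1)^{5L}\le2^{10L^2}$ possible domains of such fragments, and the fragments with a given domain partition $\Sigma^I$. So Lemma \ref{lem:clean} yields the following fact.
\begin{quote}
$(\ast\ast)$ Given $\Omega,X_1,\dots,X_p\subseteq\Sigma^I$, one can delete from $\Omega$ a set of probability at most $p2^{-L^2}$ so that its intersection with every $X_j$ becomes tidy.
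\end{quote}

\begin{lemma}\label{lem:engine}
Let $X$ be tidy, $C\ge1$ and $\varepsilon\ge0$. Suppose that some fragments are declared \emph{short}. Suppose also that some triples $(\rho,i,y)$, where $\rho$ is a fragment undefined at $i$ and $y\in Y$, are declared \emph{failures}. Assume the following.
\begin{itemize}
\item[(F1)] Extensions of short fragments are short. A failure $(\rho,i,y)$ remains a failure when $\rho$ is extended to slots other than $i$.
\item[(F2)] If $\rho$ is short and undefined at $i$, then
\[
\Pr_{y\in Y}[(\rho,i,y)\text{ is a failure}]\le C\Pr_{\tau\in\Sigma}[\rho\cup\{(i,\tau)\}\text{ is not viable}]+\varepsilon .
\]
\end{itemize}
Choose random tests $(y_i)_{i\in I}$ and a random set $R$ with one slot in each row. For $U\subseteq I$ let $\rho_U=(\sigma^{y_i})_{i\in U}$. Say that $i\in R$ \emph{fails} if $(\rho_{R\setminus\{i\}},i,y_i)$ is a failure. Put $M=32CL^2+4|I|\varepsilon$. Then
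\[
\Pr[\rho_R\text{ is viable and short, and more than }M\text{ slots fail}]\le2^{-5L}.
\]
\end{lemma}

\begin{proof}
The event depends only on the set $\{(i,y_i):i\in R\}$, which takes $(L^4|Y|)^m$ equally likely values. Let $\cF$ be the family of values for which the event occurs, and suppose that it has probability greater than $2^{-5L}$. Let $T$ be a $\kappa$-core of $\cF$, where $\kappa=L^4|Y|/2$. From
\[
2^{-5L}(L^4|Y|)^m\kappa^{-|T|}<|\cF_T|\le(L^4|Y|)^{m-|T|}
\]
we get $|T|<5L$. Let $J$ be the set of slots that occur in $T$.

We pass to a new experiment. For $i\in J$, fix $y_i$ as in $T$. For every other slot $i$, choose $y_i$ at random, and put $i$ at random into one of three sets $Q_1,Q_2,Q_3$. Let $U=J\cup Q_1\cup Q_2$, and let $E$ be the event that $\rho_I\in X$. Since $T$ lies in a member of $\cF$, the fragment $\rho_J$ is viable. As $X$ is tidy, $\Pr[E]\ge\delta$.

For $i\notin J$, let $G_i$ be the event that $i\notin Q_1$, the fragment $\rho_{J\cup Q_1}$ is short, and $(\rho_{U\setminus\{i\}},i,y_i)$ is a failure. For $j\in\{2,3\}$, let $Z_j$ count the slots $i\in Q_j$ for which $G_i$ holds. Moving $i$ between $Q_2$ and $Q_3$ affects neither $G_i$ nor $E$. Summing over $i$, we get
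\begin{equation}\label{eq:sym}
\Ex[Z_2\mid E]=\Ex[Z_3\mid E].
\end{equation}

\begin{claim}\label{clm:lower}
$\Ex[Z_2\mid E]\ge(M-5L)/2$.
\end{claim}

\begin{proof}
Let $W_j=\{(i,y_i):i\in Q_j\}$. Apply Lemma \ref{lem:spread} to $\cF_T$ and $W_j$, with one group for each slot outside $J$ and with $p=1/(3|Y|)$, $\ell=2^L$ and $\theta=11L^2+2$. Its hypothesis holds because $p\kappa=L^4/6$. Thus, except with probability $\delta/2$, each of $T\cup W_1$ and $T\cup W_2$ contains a member of $\cF$. Conditionally on $E$, this happens with probability at least $1/2$.

Suppose that it happens. By (F1), the member inside $T\cup W_1$ shows that $\rho_{J\cup Q_1}$ is short. The member inside $T\cup W_2$ has more than $M-5L$ failing slots in $Q_2$. By (F1) again, $G_i$ holds for each of them.
\end{proof}

\begin{claim}\label{clm:upper}
$\Ex[Z_3\mid E]\le2C\ln(1/\delta)+2|I|\varepsilon$.
\end{claim}

\begin{proof}
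We first show that
\begin{equation}\label{eq:moment}
\Ex\bigl[{\bf 1}_E\,e^{Z_3/(2C)}\bigr]\le e^{|I|\varepsilon/C}.
\end{equation}
Condition on $Q_1,Q_2,Q_3$ and on the tests in $U$. If $\rho_{J\cup Q_1}$ is not short, then $Z_3=0$ and the bound is clear. Otherwise $\rho_U$ is short.

For $i\in Q_3$, let $E_i$ be the event that $\rho_{U\cup\{i\}}$ is viable, and let $p_i=1-\Pr[E_i]$. Both $E_i$ and $G_i$ now depend only on $y_i$, and $E$ implies every $E_i$. The planted solution is uniform, so (F2) gives $\Pr[G_i]\le Cp_i+\varepsilon$. Since $e^{1/(2C)}\le1+1/C$,
\[
\Ex\bigl[{\bf 1}_{E_i}\,e^{{\bf 1}_{G_i}/(2C)}\bigr]\le1-p_i+\frac{Cp_i+\varepsilon}{C}=1+\frac{\varepsilon}{C}.
\]
Multiplying over $i\in Q_3$ proves \eqref{eq:moment}. Divide \eqref{eq:moment} by $\Pr[E]\ge\delta$ and apply Jensen's inequality to obtain the claim.
\end{proof}

The two claims and \eqref{eq:sym} give $M\le5L+(44\ln2)CL^2+4|I|\varepsilon$. Since $44\ln2<31$ and $L$ is large, this contradicts the definition of $M$.
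\end{proof}

\subsection{Restricting a program to one slot}
Let $P$ be a $b$-program on a product $\cA\circ_L\cB$. Let $\omega$ be a solution of $\cA$, let $\rho$ be a fragment undefined at $i$, and let $y'$ be a test of $\cB$. Call an edge $e$ \emph{$(\omega,\rho,i,y')$-open} if there are a solution $\sigma\in X_e$ and a leaf $v$ of $\cB$ such that $\sigma$ agrees with $\omega$ and $\rho$, $\sigma_i\in\Crit_v(y')$, and $(i,v)\notin\Phi_e(\sigma)$. Extending $\rho$ can only close edges. We record two more properties.
\begin{itemize}
\item[(O1)] Let $y=(y_0,R,(y_j)_{j\in I})$ be a test of the product. Let $i$ be the real slot in row $\ell$, and let $\omega\in\Crit_\ell(y_0)$. Then every $(\omega,\rho_{R\setminus\{i\}},i,y_i)$-open edge is open for $y$.
\item[(O2)] Let $\cB$ be $(S,b,C,\varepsilon)$-hard. Let $W$ be a set of at most $S$ nodes of $P$ that contains distinct nodes $s,t$. Call a solution $\tau$ of $\cB$ \emph{served} if some $\sigma$ that agrees with $\omega$ and $\rho$ and has $\sigma_i=\tau$ belongs to $X_e$ for all edges $e$ of an $s$--$t$ path inside $W$. Then
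\[
\Pr_{y'}[\text{no $s$--$t$ path is }(\omega,\rho,i,y')\text{-open}]\le C\Pr_\tau[\tau\text{ is not served}]+\varepsilon.
\]
\end{itemize}

Property (O1) is immediate from the definition of the product. For (O2), we define a $b$-program on $\cB$ with the graph induced by $W$, source $s$ and sink $t$. The set of an edge $e$ consists of the components $\sigma_i$ of those $\sigma\in X_e$ that agree with $\omega$ and $\rho$. For each such component, fix one corresponding $\sigma$ and use the set of leaves $\{v:(i,v)\in\Phi_e(\sigma)\}$. This program covers every served solution, and its edges that are open for $y'$ are $(\omega,\rho,i,y')$-open. The hardness of $\cB$ gives (O2).

\subsection{Proof of Lemma \ref{lem:product}}
Let $P$ be a $b$-program on $\cA\circ_L\cB$ with at most $S_AS_B/L^2\le2^L$ nodes. Fix a topological order of its nodes, and fix a covering path $P_\sigma$ for each covered solution $\sigma$.

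\paragraph{Cleaning.}
For a solution $\omega$ of $\cA$ and nodes $s<t$, consider the vectors $(\sigma_i)_{i\in I}$ such that $\sigma=(\omega,(\sigma_i)_{i\in I})$ is covered and $P_\sigma$ visits both $s$ and $t$. Apply $(\ast\ast)$ to these sets, separately for each $\omega$. We obtain a set $\Omega$ of covered solutions with
\[
\Pr[\sigma\notin\Omega]\le\miss(P)+2^{2L-L^2}
\]
such that all the sets
\[
X(\omega,s,t)=\{(\sigma_i)_{i\in I}:\ \sigma=(\omega,(\sigma_i)_{i\in I})\in\Omega\text{ and }s,t\in P_\sigma\}
\]
are tidy. For a fragment $\rho$, let $\Succ(\omega,\rho,s)$ be the set of nodes $u>s$ such that $\rho$ is viable for $X(\omega,s,u)$.

\paragraph{A single pair of nodes.}
Fix $\omega$ and $s<t$. We apply Lemma \ref{lem:engine} to $X(\omega,s,t)$. Declare $\rho$ short if at most $S_B-2$ elements of $\Succ(\omega,\rho,s)$ precede $t$. Declare $(\rho,i,y')$ a failure if no $s$--$t$ path is $(\omega,\rho,i,y')$-open.

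Condition (F1) is clear. For (F2), let $\rho$ be short, and let $W$ consist of $s$, $t$ and the elements of $\Succ(\omega,\rho,s)$ that precede $t$. Suppose that $\rho\cup\{(i,\tau)\}$ is viable, as witnessed by $\sigma\in\Omega$. The part of $P_\sigma$ from $s$ to $t$ lies inside $W$, so $\tau$ is served. Hence (O2) gives (F2) with $C_B$ and $\varepsilon_B$.

Here $M\le32C_BL^2+4\le b_A$. So, for each triple $(\omega,s,t)$,
\begin{equation}\label{eq:pair}
\Pr[\rho_R\text{ is viable and short, and more than }b_A\text{ slots fail}]\le2^{-5L}.
\end{equation}

\paragraph{Checkpoints.}
Make each node a \emph{checkpoint} independently with probability $\min(1,4L/(S_B-1))\le8L/S_B$. The expected number of checkpoints is at most $8S_A/L$.

Call $(\omega,\rho)$ \emph{unlucky} if, for some $s$, the set $\Succ(\omega,\rho,s)$ has at least $S_B-1$ elements and none of its first $S_B-1$ elements is a checkpoint. Each $(\omega,\rho)$ is unlucky with probability at most $2^Le^{-4L}\le2^{-4L}$. By Markov's inequality, we can fix at most $24S_A/L$ checkpoints so that a random $(\omega,\rho_R)$ is unlucky with probability at most $3\cdot2^{-4L}$. Make the source and the sink checkpoints as well. There are then at most $S_A$ checkpoints.

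\paragraph{The outer program.}
For each choice of $\xi=(R,(y_i)_{i\in I})$, we define a $b_A$-program $P^\xi$ on $\cA$. Its nodes are the checkpoints, with the same source and sink as $P$. It has an edge from $s$ to $t$ whenever $s<t$. The set of this edge consists of the solutions $\omega$ such that at most $b_A$ real slots fail for $(\omega,s,t)$. For such $\omega$, the associated set of leaves consists of the rows of the failing slots. Note that $P^\xi$ does not depend on $y_0$.

Suppose that the edge from $s$ to $t$ is open for $y_0$. Then there are a row $\ell$ and $\omega\in\Crit_\ell(y_0)$ such that the real slot of $\ell$ does not fail for $(\omega,s,t)$. By (O1), $P$ has an $s$--$t$ path that is open for $(y_0,\xi)$. Concatenating such paths and using the hardness of $\cA$, we get
\begin{equation}\label{eq:outer}
\stp(P)\le\Ex_\xi\,\stp(P^\xi)\le C_A\,\Ex_\xi\,\miss(P^\xi)+\varepsilon_A .
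\end{equation}

It remains to bound $\Ex_\xi\,\miss(P^\xi)$. Choose $\omega$ and $\xi$ at random. Then $(\omega,\rho_I)$ is a uniform solution of the product. Suppose that $(\omega,\rho_I)\in\Omega$, that $(\omega,\rho_R)$ is not unlucky, and that the event in \eqref{eq:pair} occurs for no pair $s<t$. We show that $P^\xi$ covers $\omega$.

Start at the source, and repeatedly move from the current node $s$ to the first checkpoint $t$ in $\Succ(\omega,\rho_R,s)$. The current node always lies on $P_\sigma$ for some $\sigma\in\Omega$ that agrees with $\omega$ and $\rho_R$. (At the decoy slots, $\sigma$ may change from step to step.) So the sink belongs to $\Succ(\omega,\rho_R,s)$ until it is reached, and the walk ends there.

At each step, $\rho_R$ is viable for $X(\omega,s,t)$ by the choice of $t$. It is short because $(\omega,\rho_R)$ is not unlucky. Hence at most $b_A$ slots fail, and $\omega$ belongs to the set of the edge from $s$ to $t$. Thus $\omega$ is covered, and
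\[
\Ex_\xi\,\miss(P^\xi)\le\miss(P)+2^{2L-L^2}+3\cdot2^{-4L}+2^{2L}\cdot2^{-5L}\le\miss(P)+2^{-2L}.
\]
Substitute this into \eqref{eq:outer} and use $C_A\le2^L$. \qed

\subsection{Proof of Lemma \ref{lem:amplify}}
Let $m=CL^3$, and let $P$ be a $b$-program on $\Choice(m)\circ_L\cB$ with at most $S$ nodes. Consider the vectors $(\sigma_i)_{i\in I}$ such that $(\omega,(\sigma_i)_{i\in I})$ is covered for all $m$ values of $\omega$. By $(\ast\ast)$, they include a tidy set $X$ of probability at least $1-m\cdot\miss(P)-2^{-L^2}$.

Declare every fragment short. For a slot $i$ in row $\ell$, declare $(\rho,i,y')$ a failure if no source--sink path is $(\ell,\rho,i,y')$-open. Condition (F1) is clear. Condition (F2), with $\varepsilon=L^{-5}$, follows from (O2) applied to all nodes of $P$. In Lemma \ref{lem:engine} we have
\[
M=32CL^2+4mL^4\cdot L^{-5}=36m/L<m .
\]
Since $\ell\in\Crit_\ell(y_0)$ for every row $\ell$, (O1) shows that a test is stopped only if all its $m$ real slots fail. Therefore
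\[
\stp(P)\le\Pr[\rho_R\text{ is not viable}]+2^{-5L}\le m\cdot\miss(P)+2^{-L^2}+2^{-5L},
\]
which is at most $m\cdot\miss(P)+2^{-L}$. \qed

\section{Conclusion}\label{sec:conc}
We have shown that monotone circuits cannot replace the joins of dynamic programming by recomputation, even on a tree with a fixed, sufficiently large domain. By Theorem \ref{th:intro}, for fixed $\alpha$, circuits for $f_{H,k}$ of size $g(k)n^{O(1)}$ need $n^\alpha$-rank $\Omega(k)$, and rank $k$ is enough. We made no attempt to optimize the constant $c$. It would be interesting to know whether the exponent $k/r$ of the upper bound is asymptotically exact.

The result does not cover non-decomposable circuits with negations. Monotonicity is used in Lemma \ref{lem:harness}, where an edge that accepts ${\bf x}^\sigma$ must also accept the much larger assignment ${\bf x}^y$ if it does not inspect the violated leaf. The rest of the proof takes place in the abstract game.

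The product construction is specific to trees. Razgon \cite{Razgon25} proposed non-local width parameters, in which a decomposition may have large bags at suitable places. It is natural to ask whether such a parameter governs the size of imbalanced monotone circuits for constraint satisfaction over a fixed domain on every graph of bounded degree.

\appendix
\section{Proof of Lemma \ref{lem:spread}}\label{app:spread}
A \emph{$p$-random set} contains each element independently with probability $p$. The main theorem of \cite{FKNP}, in its form for spread families, says the following. There is a constant $c_0$ such that, if $\cF$ is $\kappa$-spread, its members have size at most $\ell$ with $\ell\ge2$, and $c_0\log\ell/\kappa\le p\le1$, then a $p$-random set contains a member of $\cF$ with probability at least $1/2$.

A $p$-random set can be coupled to contain the union of $\theta$ independent $(p/\theta)$-random sets. Under the hypothesis of the lemma, it therefore contains a member of $\cF$ with probability at least $1-2^{-\theta}$.

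Now change its distribution to that of $W$, one group at a time. Fix the outcome outside the current group. Members of $\cF$ meet the group at most once. So either success is already certain, or it occurs exactly when the set meets a certain subset $A$ of the group. The latter has probability at most $p|A|$ before the change and exactly $p|A|$ after it. Hence the success probability does not decrease. \qed

\section{The upper bound in Theorem \ref{th:intro}}\label{app:upper}
Let $F(v,a)$ say that the subtree at $v$ has a labelling with root label $a$ that selects only true variables. Put $j=\max(0,\lfloor\log b\rfloor-3k-1)$. For the nodes of height at most $j$, compute $F(v,a)$ by the usual dynamic program. This takes $O(n)$ gates. Each of them has at most $b$ variables below it, and so has rank $0$.

By \eqref{eq:n}, the remaining height $H-j$ is at most $\log(n/b)+3$. Divide it into at most $r$ bands of height at most $t=\lceil(H-j)/r\rceil$, and treat the bands from the bottom up.

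For a node $v$ at the top of a band, visit the part of its subtree inside the band in preorder. Call an unvisited node \emph{pending} if it is $v$ or its parent has been visited. At most $t+1$ nodes are pending at any time. For each step and each labelling of the pending nodes, introduce a gate saying that all their subtrees can be completed.

If the next node $u$ is at the bottom of the band and has label $a$, this gate is the conjunction of $F(u,a)$ with a gate of the next step. Otherwise it is the disjunction, over the labels $a',a''$ of the children of $u$, of the conjunction of $x_{u,a,a',a''}$ with a gate of the next step. The gate after the last step is the constant $1$, and the gates of the first step compute $F(v,a)$.

All conjunctions are decomposable. Each has an input that is a variable or was computed below the current band, so each band raises the rank by at most one. The output is the disjunction of $F(v,a)$ over all $a$, where $v$ is the root. The total size is $O(n+2^Hq^{t+3})$, which is at most $2^{O(k)}n(n/b)^{k/r}$. \qed

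\end{document}
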